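# High-Order Leader-Follower Tracking under Limited Message Dimension: Sharp Bounds for Diffusive LTI Protocols on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A follower in a multi-agent system can usually send only a few signals to its neighbors, and it rarely knows how well the network is connected. We determine how these two shortages trade against each other when the agents are chains of $l\ge3$ integrators and the leader is driven by an input. We consider identical linear time-invariant (LTI) protocols with diffusive coupling, bounded gains and any finite order, which exchange $m$ scalars over an undirected graph. A protocol must work whenever the spectrum of the grounded Laplacian lies in $[\epsilon,1]$. Its worst-case $L_2$ gain from the leader's input to the tracking error is compared with that of a protocol tuned to the actual smallest eigenvalue. The least possible worst-case ratio is $\epsilon^{m-l/2}$ if $m<l/2$, and $1+m^{-1}\log(1/\epsilon)$ if $m\ge l/2$, up to constants that depend only on $l$ and on a sufficiently large gain bound. In this class, therefore, $\lceil l/2\rceil$ scalars are necessary and sufficient for one protocol to work for every $\epsilon$, and $\Theta(\log(1/\epsilon))$ scalars are necessary and sufficient for a bounded ratio. These orders are attained by explicit distributed observers that measure only first states. The lower bounds hold even if all states are measured and the leader transmits its input.

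## 1 Introduction

Networks of autonomous agents are often required to follow a leader using only exchanges between neighbors. For agents of order three or more, this task is sensitive to the size of the network. The standard high-order protocol [2] loses stability on large undirected leader-follower networks of bounded degree, whatever fixed gains are chosen [3]. The same effect had been observed in vehicle strings [4,5].

Two linear remedies are known. One is to tune the gains to a lower bound on the relevant Laplacian eigenvalue, in which case it suffices to exchange the output [6]. The other is to exchange more signals. Serial consensus [7] uses $l-1$ message passes for agents of order $l$, and the scale-free protocols in [8] exchange a full internal state.

Yan, Yang and Fang [1] study an input-driven leader when only the first state of each agent is measured. They point out that their followers exchange just three scalars, however large $l$ is [1, Remark 2]. Their gains, however, must satisfy Hurwitz conditions that involve the eigenvalues of the graph. This raises a question that, to our knowledge, has not been studied: *what does a short message cost when the graph is unknown, and what does each additional scalar buy?*

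We answer it for identical diffusive LTI protocols with bounded gains on undirected graphs. Suppose that the spectrum of the grounded Laplacian lies in $[\mu,1]$. If $\mu$ is known, the best worst-case gain from the leader's input to the tracking error has order $\mu^{-l/2}$, and one scalar attains it. If the designer knows only that $\mu\ge\epsilon$, then the least factor lost with $m$ scalars is

$$
R^*(m,\epsilon)\asymp
\begin{cases}
\epsilon^{-(l/2-m)}, & m<l/2,\\[1mm]
1+\dfrac1m\log\dfrac1\epsilon, & m\ge l/2.
\end{cases}
\tag{1}
$$

The constants depend only on $l$ and on the gain bound, which is taken large enough in terms of $l$. On paths with at most $\bar N$ followers, each scalar below the threshold $l/2$ is thus worth a factor $\bar N^2$. From the threshold on, the remaining loss $\log\bar N$ is divided among the scalars.

Formula (1) rests on two contributions. First, we design cascaded distributed observers that attain it. With $\lceil l/2\rceil$ scalars, their gain is $O(\mu^{-l/2}\log(1/\epsilon))$, whereas the serial closed loop $(s+\mu)^l$ has gain $\mu^{-l}$. Second, we prove matching lower bounds for controllers of any finite order, uniformly in $m$.

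Two other lines of research are related.

1. *Performance of large networks.* Disturbance amplification has been quantified for static bidirectional control [9] and bounded from below for dynamic controllers [10,11]. Accelerated averaging takes linear time when the network size is known within a constant factor [12]. These works do not quantify the joint cost of an unknown graph and a limited message dimension.
2. *Discontinuous observers.* The signum-based observers in [1,13] can follow an input-driven leader exactly, with other gains chosen according to the graph. Nonlinear and time-varying protocols lie outside our class, and our lower bounds say nothing about them.

Section 2 fixes the notation. Section 3 formulates the problem and develops the observers. Section 4 proves the lower bounds. Section 5 works out an example, and Section 6 concludes.

## 2 Notation

The followers $1,\dots,N$ form an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. The leader is node $0$, and $b_i\ge0$ is the weight of its link to follower $i$. The grounded Laplacian is $H=L+\mathrm{diag}(b_1,\dots,b_N)$. It is positive definite when the leader reaches every follower.

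We write $\mathcal H_\mu$ for the set of networks, of any size, for which the spectrum of $H$ lies in $[\mu,1]$. The upper limit is a normalization, which holds if $b_i+2\sum_ja_{ij}\le1$ for all $i$.

Matrix norms are spectral norms, and $\mathrm i=\sqrt{-1}$. The letters $c,C$ denote positive constants that depend only on $l$ and on the gain bound $W$ introduced below. We write $f\asymp g$ if $cg\le f\le Cg$.

## 3 Leader-Follower Tracking with Short Messages

This section defines the class of protocols, constructs the observers, and bounds their tracking error.

### 3.1 Problem Formulation

Agent $i=0,1,\dots,N$ has state $x_i\in\mathbb R^l$, $l\ge3$, with

$$
\dot x_{i,k}=x_{i,k+1}\quad(k<l),\qquad \dot x_{i,l}=u_i. \tag{2}
$$

It sends a message $y_i\in\mathbb R^m$, and follower $i$ forms the diffusive signal

$$
\zeta_i=\sum_{j}a_{ij}(y_i-y_j)+b_i(y_i-y_0).
$$

A *protocol with $m$ scalars* is a system

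$$
\dot\xi_i=F\xi_i-G\zeta_i,\qquad y_i=Y\xi_i\quad(i\ge1),\qquad y_0=Y_0\begin{bmatrix}x_0\\u_0\end{bmatrix}, \tag{3}
$$

with constant real matrices. The vector $\xi_i$ consists of $x_i$ followed by any finite number of controller states. The first $l-1$ rows of the differential equation agree with (2), and the $l$th row defines $u_i$. Unused entries of a message may be zero.

**Assumption 1.** The norms of $F,G,Y,Y_0$ are at most $W$, where $W\ge1$.

This assumption fixes the time scale, so that errors cannot be reduced merely by speeding up the protocol.

Let $e$ stack the tracking errors $x_i-x_0$, and let $0<\epsilon\le1/3$. A protocol is *$\epsilon$-admissible* if, on every network in $\mathcal H_\epsilon$,

- the matrix $I\otimes F-H\otimes GY$ is Hurwitz, and
- $e(t)\to0$ from all initial states when $u_0=0$.

The *gain* on a network is the induced $L_2$ norm of the map $u_0\mapsto e/\sqrt N$, with zero initial states. For $\epsilon\le\mu\le1$, let $\gamma(\mu)$ be the supremum of the gain over $\mathcal H_\mu$. Define the *excess factor*

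$$
R=\sup_{\epsilon\le\mu\le1}\mu^{l/2}\gamma(\mu).
$$

Theorems 1 and 2 will show that $\mu^{-l/2}$ is the optimal order when $\mu$ is known, so $R$ measures the cost of not knowing it. The objective is to find $R^*(m,\epsilon)$, the infimum of $R$ over all $\epsilon$-admissible protocols with $m$ scalars that satisfy Assumption 1.

**Remark 1.** The protocol in [1, Section 3], without its signum term, has the form (3) with $m=3$. Take the estimates as controller states. In the notation of that paper, the messages are then $y_i=(x_{i,1},\hat x_{0,i,2},\hat u_{0,i})$ and $y_0=(x_{0,1},x_{0,2},u_0)$. •

### 3.2 The Proposed Algorithm

Each follower tracks an estimate $r_i$ of $x_{0,1}$. Write $(s+1)^{2l-1}=s^l\alpha(s)+\beta(s)$, where $\alpha$ and $\beta$ have degree $l-1$, and apply

$$
u_i=\frac{\beta(s)}{\alpha(s)}\,(r_i-x_{i,1}). \tag{4}
$$

The estimate is built from cascades. A *cascade* with $q$ stages and a strictly proper filter $g$ uses $q$ scalars. The leader sends $x_{0,1}$ in each of them, and follower $i$ sends

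$$
y_{i,k}=y_{i,k-1}-4^{-k}g(s)\,\zeta_{i,k},\qquad k=1,\dots,q,\qquad y_{i,0}=0. \tag{5}
$$

Each stage corrects the estimate of the preceding one. The factors $4^{-k}$ keep the resonances of different stages apart.

**Design A ($m<l/2$).** Use one cascade with $q=m$, set $r_i=y_{i,m}$, and take

$$
g(s)=\frac{(s+1)(s+\delta)^{l-1}}{s^l(s+l\delta)},\qquad \delta=c_0\sqrt\epsilon, \tag{6}
$$

where $c_0>0$ is small enough in terms of $l$.

**Design B ($m\ge l/2$).** Set

$$
q=\lceil l/2\rceil,\qquad n=\lfloor m/q\rfloor,\qquad M=\lceil n^{-1}\log_2(1/\epsilon)\rceil,\qquad \delta_\nu=2^{-\nu M}.
$$

Run $n$ cascades of $q$ stages in parallel. Cascade $\nu$ is responsible for the frequency band $[\delta_\nu,\delta_{\nu-1}]$ and uses

$$
g_\nu(s)=\frac{\phi_\nu(s)}{s^2},\qquad
\phi_\nu(s)=1+s+\frac1M\sum_{j=(\nu-1)M+1}^{\nu M}\frac{s}{s+2^{-j}}. \tag{7}
$$

Let $T(s)=(1+3s)/(1+s)^3$. Put $T_0=1$, $T_n=0$, and $T_\nu(s)=T(s/\delta_\nu)$ for $0<\nu<n$. The outputs of the cascades are combined by

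$$
r_i=\sum_{\nu=1}^nP_\nu(s)\,y^{(\nu)}_{i,q},\qquad P_\nu=T_{\nu-1}-T_\nu. \tag{8}
$$

**Remark 2.** Connecting consensus loops in series is the idea of [7]. The filter (6) is a low-gain design in the spirit of [6]; its additional lag permits $\delta$ of order $\sqrt\epsilon$. Geometrically spaced poles as in (7) are a classical way to spread phase lead over a band [14], and (8) is a bank of complementary filters. •

### 3.3 Convergence Analysis

We first derive the error dynamics of a general protocol (3), using the modal decomposition of [15]. Let $\mathbf s=(1,s,\dots,s^l)^\top$, let $\mathbf e_1$ be the first coordinate vector, and define

$$
\begin{aligned}
p(s,\lambda)&=\det(sI-F+\lambda GY),\\
E(s,\lambda)&=1-\lambda\,\mathbf e_1^\top(sI-F+\lambda GY)^{-1}GY_0\mathbf s,\\
J(s,\lambda)&=E(s,\lambda)/s^l.
\end{aligned}
$$

We have $\zeta=(H\otimes I)(y-\mathbf 1\otimes y_0)$. Hence, for a unit eigenvector $v$ of $H$ with eigenvalue $\lambda$,

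$$
\sum_iv_i(x_{0,1}-x_{i,1})=(v^\top\mathbf 1)\,E(s,\lambda)\,x_{0,1}. \tag{9}
$$

Over an orthonormal eigenbasis, the numbers $(v^\top\mathbf 1)^2$ sum to $N$. Every $\lambda>0$ is realized by a single follower with $b_1=\lambda$. When $u_0=0$, the signal $x_{0,1}$ is an arbitrary polynomial of degree less than $l$.

It follows that a protocol is $\epsilon$-admissible exactly when, for every $\lambda\in[\epsilon,1]$, the polynomial $p(\cdot,\lambda)$ is Hurwitz and $E(s,\lambda)=O(s^l)$ at $s=0$. In that case,

$$
\gamma(\mu)=\sup_{\mu\le\lambda\le1}\ \sup_{\omega>0}\ \Big(\sum_{k=0}^{l-1}\omega^{2k}\Big)^{1/2}|J(\mathrm i\omega,\lambda)|. \tag{10}
$$

This number is finite. Indeed, $E$ is proper by (2), so the functions $s^kJ$ with $k<l$ are stable and strictly proper, and their coefficients are continuous in $\lambda$.

**Theorem 1.** *Let $0<\epsilon\le1/3$. Designs A and B are $\epsilon$-admissible and have realizations that satisfy Assumption 1 with a constant $W_l$ depending only on $l$. For all $\mu\in[\epsilon,1]$,*

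$$
\gamma(\mu)\le C\mu^{-m}\epsilon^{m-l/2}\quad\text{for Design A},
$$

$$
\gamma(\mu)\le C\mu^{-l/2}\Big(1+\frac1m\log\frac1\epsilon\Big)\quad\text{for Design B}.
$$

*Moreover, Design B is $\epsilon'$-admissible for every $\epsilon'\in(0,1/3]$.*

**Proof:** *Step 1: reduction to the observer.* Fix $\lambda\in[\epsilon,1]$ and put $\lambda_k=4^{-k}\lambda$. The modal system is block triangular. Its diagonal blocks are the feedback loops of the filters $\lambda_kg$, the stable filters in (8), and the local loop (4). The last has characteristic polynomial $(s+1)^{2l-1}$.

By (5), a cascade has error transfer function $\prod_{k=1}^q(1+\lambda_kg)^{-1}$. Let $S$ be the error transfer function of $r_i$. It is this product in Design A. In Design B it is $\sum_\nu P_\nu S_\nu$, where $S_\nu$ is the product for $g_\nu$, because $\sum_\nu P_\nu=1$. From (4),

$$
J=\frac{\alpha(s)}{(s+1)^{2l-1}}+\frac{\beta(s)}{(s+1)^{2l-1}}\cdot\frac{S}{s^l}.
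$$

The two fixed fractions have relative degree $l$. It therefore suffices to prove stability of the loops and to bound $|S(\mathrm i\omega)|/\omega^l$ for $\omega>0$.

*Step 2: Design A.* Expansion at infinity shows that

$$
\rho(s)=\frac{s^l(s+l)}{(s+1)^{l-1}}-s^2-s
$$

is proper. Thus $|\rho|\le\bar\rho$ on $\operatorname{Re}s\ge0$, with $\bar\rho$ depending only on $l$. Loop $k$ has characteristic polynomial $(s+\delta)^{l-1}\Delta_k$, where

$$
\Delta_k=\Delta_k^0+\delta^2\rho(s/\delta),\qquad \Delta_k^0=s^2+(\delta+\lambda_k)s+\lambda_k.
$$

Call $k$ resonant at $\omega$ if $\lambda_k/2\le\omega^2<2\lambda_k$. At most one $k$ is resonant. For a resonant $k$ we have $|\Delta_k^0(\mathrm i\omega)|\ge\delta\omega\ge\delta\sqrt{\lambda_k/2}$. For any other $k$ we have $|\Delta_k^0(\mathrm i\omega)|\ge\lambda_k/2$.

Since $\lambda_k\ge4^{-l}\epsilon$, a small $c_0$ makes both bounds at least $2\bar\rho\delta^2$. As $\Delta_k^0$ is Hurwitz, the maximum principle gives $|\Delta_k/\Delta_k^0-1|\le1/2$ on $\operatorname{Re}s\ge0$. Every loop is therefore stable.

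Next, $(1+\lambda_kg)^{-1}=s^l(s+l\delta)(s+\delta)^{1-l}/\Delta_k$, and on the imaginary axis

$$
|s^l(s+l\delta)(s+\delta)^{1-l}|\le l\,\omega^2\min\{1,\omega/\delta\}^{l-2}.
$$

For a resonant $k$ we also have $1/(\delta\omega)\le2\omega/(\delta\lambda_k)$. Multiplying the $m$ factors gives

$$
\frac{|S(\mathrm i\omega)|}{\omega^l}\le C\lambda^{-m}\delta^{2m-l}\times
\begin{cases}
(\omega/\delta)^{(m-1)l},&\omega\le\delta,\\
(\omega/\delta)^{2m-l+1},&\omega\ge\delta.
\end{cases}
$$

The last factor is at most one because $2m<l$. This proves the bound for Design A.

*Step 3: Design B.* For $\operatorname{Re}s\ge0$ and $s\ne0$, (7) gives $\operatorname{Re}(\phi_\nu(s)/s)\ge1$. Also $\phi_\nu(0)=1$. Hence $s^2+\lambda_k\phi_\nu(s)$ has no zero in the closed right half-plane, for any $\lambda>0$. Since $S=O(s^{2q})$, the design is admissible for every $\epsilon'$.

Write $\phi_\nu(\mathrm i\omega)=\phi_{\rm r}+\mathrm i\phi_{\rm i}$, where $1\le\phi_{\rm r}\le2$. Now call $k$ resonant if $\lambda_k\phi_{\rm r}/2\le\omega^2<2\lambda_k\phi_{\rm r}$. Each cascade has at most one resonant stage. The $k$th factor of $S_\nu$ satisfies

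$$
\frac{\omega^2}{|\lambda_k\phi_\nu(\mathrm i\omega)-\omega^2|}\le\min\Big\{1,\frac{\omega^2}{\lambda_k}\Big\}\times
\begin{cases}
4/\phi_{\rm i},&k\text{ resonant},\\
2,&\text{otherwise}.
\end{cases}
\tag{11}
$$

Resonance is possible only for $\omega\in\mathcal I=[2^{-q-1}\delta_n,1]$, because $\delta_n\le\sqrt\epsilon$.

Define $\chi_\nu=\min\{1,\omega/\delta_\nu,\delta_{\nu-1}/\omega\}$. Summing two geometric series gives $\sum_\nu\chi_\nu\le C$. Keeping the term of (7) whose $2^{-j}$ is nearest to $\omega$ in ratio gives

$$
\phi_{\rm i}\ge\frac1M\max_j\frac{2^{-j}\omega}{\omega^2+4^{-j}}\ge\frac{\chi_\nu}{4M}.
$$

The filter $T$ satisfies $|T(\mathrm i\omega)|\le C\min\{1,\omega^{-2}\}$ and $|1-T(\mathrm i\omega)|\le C\min\{1,\omega^2\}$. Hence $|P_\nu|\le C\chi_\nu^2$ for $1<\nu<n$. The end filters $P_1$ and $P_n$ are bounded everywhere and satisfy the same estimate on $\mathcal I$.

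Thus $\sum_\nu|P_\nu|\le C$ for all $\omega$, and $\sum_\nu|P_\nu|/\chi_\nu\le C$ on $\mathcal I$. With (11) and $2q\ge l$, we obtain

$$
|S(\mathrm i\omega)|\le CM\min\{1,\omega^2/\lambda\}^q\le CM\,\omega^l\lambda^{-l/2}.
$$

Finally, $n\ge m/(2q)$ gives $M\le C(1+m^{-1}\log(1/\epsilon))$.

*Step 4: realizations.* For (4) and (6), companion forms have bounded size and bounded entries. The filter $g_\nu$, with input $\zeta$ and output $z$, is realized by

$$
\dot z_0=\zeta,\qquad \dot z_j=-2^{-j}z_j+M^{-1/2}\zeta,\qquad \dot z=\zeta+z_0+M^{-1/2}\sum_jz_j,
$$

with $j$ ranging as in (7). The norms of these matrices are bounded independently of $M$.

To obtain bounds independent of $n$, let the leader send $x_{0,1}/\nu$ to cascade $\nu$, and replace $P_\nu$ by $\nu P_\nu$. This leaves $E$ unchanged. Each nonconstant term of $\nu P_\nu$ is $\pm\nu T(s/d)$ with $d\le2^{1-\nu}$. Given a minimal realization $(A_T,B_T,C_T)$ of $T$, realize this term by $(dA_T,\ \nu^2dB_T,\ \pm C_T/\nu)$.

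The observer is then block diagonal over $\nu$, with uniformly bounded blocks. The blocks of $Y_0$, and those of the row that forms $r_i$, are $O(1/\nu)$ and hence square summable. Assumption 1 follows. •

## 4 Tracking Limits for General Diffusive LTI Protocols

We now show that no protocol (3) improves on Theorem 1 by more than a constant. Throughout this section the protocol is $\epsilon$-admissible and satisfies Assumption 1.

We begin with three elementary facts. First, the matrix determinant lemma gives

$$
pE=\det\big(sI-F+\lambda G(Y-Y_0\mathbf s\,\mathbf e_1^\top)\big).
$$

Since $G$ has $m$ columns, both $p$ and $pE$ have degree at most $m$ in $\lambda$. This is the only way in which the message dimension enters.

Second, the coefficients of $1,s,\dots,s^{l-1}$ in $pE$ vanish for $\lambda\in[\epsilon,1]$, and hence identically. So $pJ$ is a polynomial in $(s,\lambda)$, and $J$ is holomorphic wherever $p\ne0$. By its definition, (10) and the maximum principle,

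$$
J(s,0)=s^{-l},\qquad |J(s,\lambda)|\le\gamma(\lambda)\le R\lambda^{-l/2}\quad(\operatorname{Re}s\ge0,\ \epsilon\le\lambda\le1). \tag{12}
$$

Third, put $\Omega=4W^2$. If $|s|\ge\Omega$ and $\lambda\in\mathbb C$ with $|\lambda|\le1$, then $\|F-\lambda GY\|\le|s|/2$ and $\|\mathbf s\|\le\frac32|s|^l$. Therefore

$$
p(s,\lambda)\ne0,\qquad |J(s,\lambda)|\le|s|^{-l}+3W^2/|s|\le1. \tag{13}
$$

Let $\mathcal D=\{s:\operatorname{Re}s\ge0,\ |s|\le\Omega\}$. The first lemma allows the eigenvalue to vary with the frequency.

**Lemma 1.** *Let $\Lambda$ be a complex polynomial with $|\Lambda|\le1$ on $\mathcal D$ and $\Lambda(\mathrm i\omega)\in[\epsilon,1]$ for $|\omega|\le\Omega$. Then $p(s,\Lambda(s))\ne0$ on $\mathcal D$.*

**Proof:** For $0\le t\le1$, consider $p(s,1-t+t\Lambda(s))$. It has no zero on the diameter of $\mathcal D$ by admissibility, and none on the arc by (13). By the argument principle, the number of its zeros in $\mathcal D$ does not depend on $t$. At $t=0$ there are none. •

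Next we measure the damping that the protocol provides at each frequency. Put $\kappa=1/\epsilon$ and $z=1/\lambda$. For $\operatorname{Re}s\ge0$ with $p(s,0)\ne0$, factor

$$
z^m\frac{p(s,1/z)}{p(s,0)}=\prod_{k=1}^m\big(z-z_k(s)\big).
$$

By admissibility, no $z_k$ lies in $[1,\kappa]$. The map

$$
Z(w)=\frac{\kappa+1}2+\frac{\kappa-1}4\Big(w+\frac1w\Big)
$$

takes the unit disc conformally onto the complement of $[1,\kappa]$ in the Riemann sphere. Define

$$
w_k(s)=Z^{-1}(z_k(s)),\qquad V(s)=\sum_{k=1}^m\log\frac1{|w_k(s)|}\ge0.
$$

The next lemma says that each scalar supplies a limited total amount of damping.

**Lemma 2.** $\displaystyle\int_{-\Omega}^{\Omega}V(\mathrm i\omega)\,d\omega\le Cm\sqrt\epsilon$.

**Proof:** We have $Z(w)-z_k=\frac{\kappa-1}4(w-w_k)\big(1-\frac1{ww_k}\big)$. So the mean of $\log|Z(w)-z_k|$ over the unit circle is $\log\frac{\kappa-1}4+\log\frac1{|w_k|}$. Consequently,

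$$
V(s)=\frac1{2\pi}\int_0^{2\pi}\log\big|p\big(s,1/Z(e^{\mathrm i\theta})\big)\big|\,d\theta-\log|p(s,0)|+\text{const}.
$$

For a nonzero polynomial $f$, the Poisson integral of $\log|f(\mathrm i\omega)|$ at the point $\Omega$ is at least $\log|f(\Omega)|$, with equality if $f$ is Hurwitz. Since $1/Z(e^{\mathrm i\theta})\in[\epsilon,1]$, this gives

$$
\frac1\pi\int_{\mathbb R}\frac{\Omega\,V(\mathrm i\omega)}{\Omega^2+\omega^2}\,d\omega\le V(\Omega).
$$

At $s=\Omega$ we have $|z_k|<1$ by (13). With $t_k=\log(1/|w_k|)$,

$$
(\kappa-1)\cosh t_k=|z_k-1|+|z_k-\kappa|\le\kappa+3.
$$

Thus $t_k^2\le8/(\kappa-1)\le12\epsilon$, and $V(\Omega)\le m\sqrt{12\epsilon}$. As $V\ge0$, the claim follows. •

Fix a real function $\eta\in C^1$ with compact support in $(1,2)$ such that

$$
\int\eta(t)\,dt=1,\qquad \int t^k\eta(t)\,dt=0\quad(k=1,\dots,l).
$$

It exists because the monomials are linearly independent on $(1,2)$. Define the average

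$$
\tilde J(s,\lambda)=\int_1^2J(s,\lambda/t)\,\eta(t)\,dt.
$$

The last lemma says that this average can depend on the graph only at frequencies where damping is spent.

**Lemma 3.** *If $2\epsilon\le\lambda\le1$ and $p(\mathrm i\omega,0)\ne0$, then*

$$
|\tilde J(\mathrm i\omega,\lambda)-\tilde J(\mathrm i\omega,1)|\le CR\,\lambda^{-(l-1)/2}\epsilon^{-1/2}\,V(\mathrm i\omega).
$$

**Proof:** Put $X=1/\lambda$ and $f(z)=J(\mathrm i\omega,1/z)$. The function $f$ is rational and bounded at infinity. Its poles are among the $z_k$, counted with multiplicity, and $|f(z)|\le Rz^{l/2}$ on $[1,\kappa]$. The quantity to be estimated is

$$
A=\int_1^\kappa f(z)\big[X^{-1}\eta(z/X)-\eta(z)\big]\,dz.
$$

Let $\psi(z)=\int\eta(t)(z-t)^{-1}dt$. By the Plemelj formulas, $\psi$ extends continuously to the real axis from each side, and its lower boundary value minus its upper one is $2\pi\mathrm i\,\eta$. The moment conditions give $|z\psi(z)-1|\le C\min\{1,|z|^{-l-1}\}$. Since $X\ge1$, the function $\Psi(z)=X^{-1}\psi(z/X)-\psi(z)$ satisfies

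$$
|z\Psi(z)|\le C\min\{1,(X/|z|)^{l+1}\}. \tag{14}
$$

In particular, $\Psi(Z(w))Z'(w)$ is holomorphic in the unit disc, including at $w=0$, and continuous on its closure. The unit circle covers $[1,\kappa]$ once on each side, so

$$
|A|=\Big|\frac1{2\pi}\oint_{|w|=1}f(Z(w))\,\Psi(Z(w))\,Z'(w)\,dw\Big|. \tag{15}
$$

Let $\mathcal B$ be the Blaschke product with zeros $w_1,\dots,w_m$, normalized by $\mathcal B(0)=e^{-V}$. Both $(f\circ Z)\mathcal B$ and $(f\circ Z)\mathcal B^2$ are holomorphic on the closed disc. By Cauchy's theorem, multiplying the integrand in (15) by $(1-\mathcal B)^2$ does not change the integral. Moreover,

$$
\frac1{2\pi}\int_0^{2\pi}|1-\mathcal B(e^{\mathrm i\theta})|^2d\theta=2-2e^{-V}\le2V.
$$

On the circle, $|Z'|=\sqrt{(z-1)(\kappa-z)}\le\sqrt{\kappa z}$, where $z=Z(w)$. By (14), the original integrand is at most

$$
CR\sqrt\kappa\,z^{(l-1)/2}\min\{1,(X/z)^{l+1}\}\le CR\sqrt\kappa\,X^{(l-1)/2}.
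$$

The product of the last two bounds proves the lemma. •

**Theorem 2.** *Let $0<\epsilon\le\mu\le1/3$. Every $\epsilon$-admissible protocol (3) with $m$ scalars that satisfies Assumption 1 obeys*

$$
\gamma(\mu)\ge c\,\mu^{-l/2}, \tag{16}
$$

$$
\gamma(\mu)\ge c\,\mu^{-m}\epsilon^{m-l/2}\qquad\text{if }m<l/2, \tag{17}
$$

$$
R\ge c\Big(1+\frac1m\log\frac1\epsilon\Big). \tag{18}
$$

*The constant $c$ depends only on $l$ and $W$.*

**Proof:** To prove (16), apply Lemma 1 to $\Lambda(s)=\mu-(1-\mu)s^2/\Omega^2$. This polynomial vanishes at $\sigma=\Omega\sqrt{\mu/(1-\mu)}\le\Omega/\sqrt2$. The function $J(s,\Lambda(s))$ is holomorphic on $\mathcal D$ and equals $\sigma^{-l}$ at $\sigma$. It is bounded by $\gamma(\mu)$ on the diameter and by $1$ on the arc.

The two-constants theorem gives $\sigma^{-l}\le\gamma(\mu)^\theta$, where $\theta$ is the harmonic measure of the diameter at $\sigma$. Here $\theta_0\le\theta\le1$ for an absolute constant $\theta_0>0$. Thus $\gamma(\mu)\ge\Omega^{-l/\theta_0}(\Omega/\sigma)^l$, which is (16). In particular, $R\ge c$.

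To prove (17), put $\sigma=4\Omega\sqrt\epsilon$. We claim that $p(\sigma,\lambda)\ne0$ for all complex $|\lambda|\le\epsilon/2$. If $\sigma\ge\Omega$, this is (13). Otherwise, since $|\arg(\epsilon-\lambda)|\le\pi/6$, we can write

$$
\epsilon-\lambda=\tau(\sigma-\mathrm i\omega_0)^2,\qquad \omega_0\in[-\sigma,\sigma],\qquad 0<\tau\le\frac{3}{32\Omega^2}.
$$

The polynomial $\Lambda(s)=\epsilon-\tau(s-\mathrm i\omega_0)^2$ satisfies the hypotheses of Lemma 1, and $\Lambda(\sigma)=\lambda$. This proves the claim.

Hence $D(\lambda)=p(\sigma,\lambda)/p(\sigma,0)$ satisfies

$$
|D(\lambda)|\le(1+2\lambda/\epsilon)^m\le(5\mu/\epsilon)^m\qquad(\mu\le\lambda\le2\mu).
$$

The polynomial $D(\lambda)E(\sigma,\lambda)$ has degree at most $m$ and equals $1$ at $\lambda=0$. The Chebyshev polynomial of degree $m$ is at most $6^m$ at the point $3$. By its extremal property, $|DE|\ge6^{-m}$ somewhere on $[\mu,2\mu]$. At that point, (12) yields

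$$
\gamma(\mu)\ge\sigma^{-l}\Big(\frac{\epsilon}{30\mu}\Big)^m,
$$

which is (17).

To prove (18), we may assume $2\Omega\sqrt\epsilon<1$, since otherwise the bound follows from $R\ge c$. For $\sigma\in[2\Omega\sqrt\epsilon,1]$, set

$$
\Lambda(s)=\frac{\sigma^2-s^2}{2\Omega^2},\qquad h(s)=\tilde J(s,\Lambda(s))-\tilde J(s,1).
$$

On the diameter of $\mathcal D$ we have $2\epsilon\le\sigma^2/(2\Omega^2)\le\Lambda\le1$. Lemma 1 applies to $\Lambda/t$ for every $t\in[1,2]$, so $h$ is holomorphic on $\mathcal D$. It satisfies three estimates:

- At $\sigma$, we have $|h(\sigma)|\ge\sigma^{-l}-CR$, by (12) and $\Lambda(\sigma)=0$.
- On the arc, $|h|\le C$, by (13).
- On the diameter, $|h(\mathrm i\omega)|\le CR\,\sigma^{1-l}\epsilon^{-1/2}V(\mathrm i\omega)$ except at finitely many points, by Lemma 3.

Insert these into Cauchy's formula

$$
h(\sigma)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}h(s)\,\frac{4\sigma s}{(s-\sigma)(s+\sigma)^2}\,ds
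$$

and multiply by $\sigma^{l-1}\le1$. Using $R\ge c$, we obtain

$$
\frac1\sigma\le CR+\frac{CR}{\sqrt\epsilon}\int_{-\Omega}^{\Omega}\frac{\sigma|\omega|}{(\sigma^2+\omega^2)^{3/2}}\,V(\mathrm i\omega)\,d\omega.
$$

For $\omega\ne0$, the kernel integrates to $1$ over $\sigma\in(0,\infty)$. Integrating over $\sigma\in[2\Omega\sqrt\epsilon,1]$ and applying Lemma 2 gives

$$
\log\frac1{2\Omega\sqrt\epsilon}\le CR+CRm.
$$

Together with $R\ge c$, this proves (18). •

**Remark 3.** The tools used above are classical. Lemma 1 is an instance of Hartogs' continuity principle, and Lemma 2 is a Bode-Poisson sensitivity integral averaged over the eigenvalue. Blaschke products are used in the same spirit in Bernstein-type inequalities for rational functions [16]. Together they show that a protocol needs damping of order $1/R$ per octave, on average over the frequencies between $\sqrt\epsilon$ and $1$, while $m$ scalars supply a total of order $m$. •

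**Corollary 1.** *Consider protocols (3) under Assumption 1 with $W\ge W_l$.*

1. *Formula (1) holds for all $m\ge1$ and $0<\epsilon\le1/3$.*
2. *A single protocol that is $\epsilon$-admissible for every $\epsilon$ exists if and only if $m\ge\lceil l/2\rceil$.*
3. *There is a constant $R_0$ such that, for every $\bar R\ge R_0$, the least $m$ that permits $R\le\bar R$ is $\asymp1+\bar R^{-1}\log(1/\epsilon)$.*

**Proof:** Part 1 follows from Theorem 1, (17) at $\mu=1/3$, and (18). Part 3 follows from Design B and (18). In part 2, Design B gives sufficiency. If $m<l/2$, letting $\epsilon\to0$ in (17) contradicts the finiteness of $\gamma(1/3)$. •

The lower bounds do not rely on weak links. Consider paths with the leader at one end and a common edge weight $a\in[1/12,1/4]$. Let $\Gamma(N)$ be the supremum of the gain over such paths with at most $N$ followers.

**Corollary 2.** *Consider protocols (3) under Assumption 1 with $W\ge W_l$, required to meet the two admissibility conditions only on these paths with at most $\bar N$ followers. If $m<l/2$, the optimal order of $\Gamma(N)$ is $N^{2m}\bar N^{\,l-2m}$, and one protocol attains it for all $N\le\bar N$. If $m\ge l/2$, the optimal order of $\max_{N\le\bar N}\Gamma(N)/N^l$ is $1+m^{-1}\log\bar N$.*

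**Proof:** The smallest eigenvalue of a path is $4a\sin^2\frac{\pi}{4N+2}$, and the largest is below $1$. Put $\mu_N=\frac13\sin^2\frac\pi{4N+2}\asymp N^{-2}$. Theorem 1 with $\epsilon=\mu_{\bar N}$ gives the upper bounds.

Since $\mu_N/\mu_{N+1}\le(5/3)^2<3$, the smallest eigenvalues of the paths with at most $N$ followers fill $[\mu_N,1/4]$. For $N$ followers, the corresponding eigenvector has entries $v_i=\sin\frac{i\pi}{2N+1}\in[\frac{2i}{2N+1},1]$. Therefore

$$
\frac{(v^\top\mathbf 1)^2}{N\|v\|^2}\ge\frac1N\sum_iv_i\ge\frac12.
$$

By (9), replacing $G$ by $G/4$ gives a $4\mu_{\bar N}$-admissible protocol with $\gamma(4\mu_N)\le\sqrt2\,\Gamma(N)$. Its excess factor is thus at most $C\max_{N\le\bar N}\Gamma(N)/N^l$. Theorem 2 now gives the lower bounds. •

**Remark 4.** In [1], the input estimates stay at zero if they start there and $u_0=0$. What remains is a linear protocol with two scalars. By Corollary 1, no redesign of this part within the class (3) works on all networks when $l\ge5$. For $l=3$ and $l=4$, Design B does so with the same number of scalars. •

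## 5 Numerical Study

The figures in this section come from closed-form expressions; no simulation is used. Take $l=3$ and a single stage (5), omitting the factor $1/4$.

A conventional observer with constant injection gains has $g=(k_1s^2+k_2s+k_3)/s^3$, with positive $k_1,k_2,k_3$. It is stable on $\mathcal H_\epsilon$ exactly when $k_3<\epsilon k_1k_2$. For $u_0\equiv1$, its steady estimation error in the mode $\lambda$ is $1/(\lambda k_3)$. If $k_1,k_2\le1$, this exceeds $1/(\lambda\epsilon)$.

With the filter (6), the characteristic polynomial is

$$
s^4+(3\delta+\lambda)s^3+\lambda(1+2\delta)s^2+\lambda\delta(2+\delta)s+\lambda\delta^2.
$$

The Routh-Hurwitz condition reduces to

$$
\lambda(2+\delta)\big[\delta+5\delta^2+\lambda(1+2\delta)\big]>\delta(3\delta+\lambda)^2,
$$

which holds whenever $\delta\le1$ and $\lambda\ge4.5\delta^2$. We may therefore take $\delta=0.4\sqrt\epsilon$. The steady estimation error is then $3/(\lambda\delta)=7.5/(\lambda\sqrt\epsilon)$. At $\lambda=1$, the errors are as follows.

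| Design parameter $\epsilon$ | Constant gains, $m=1$ | Filter (6), $m=1$ | Design B, $m=2$ |
|---|---|---|---|
| $10^{-4}$ | $>10^4$ | $750$ | $0$ |
| $10^{-6}$ | $>10^6$ | $7500$ | $0$ |

The last column vanishes because Design B has $S=O(s^4)$. A one-scalar observer could also remove the steady error by adding an integrator. By (17), however, its worst-case gain over $\mathcal H_{1/3}$ would still be at least of order $\epsilon^{-1/2}$. With two scalars, a single fixed design works for every $\epsilon$.

## 6 Conclusion

We determined, up to constants, how message dimension and knowledge of the graph trade against each other in high-order tracking, for identical diffusive LTI protocols with bounded gains on undirected graphs. With fewer than $l/2$ scalars, the cost of an unknown graph is a power of $1/\epsilon$. With at least $l/2$ scalars, it is $1+m^{-1}\log(1/\epsilon)$. Cascaded observers that use only first-state measurements attain both orders. The corresponding tradeoffs for directed graphs, noisy links and nonidentical controllers are not addressed here.
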